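# Certified training can hurt generalisation at convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Training with convex relaxations often produces networks that are less robust on test data than adversarially trained ones. De Bartolomeis, Clarysse, Yang and Sanyal proved such a gap for one neuron, one trainable weight and one population gradient step, when the perturbation budget exceeds two thirds of the margin. For the same data and threat model, we prove a gap for randomly initialised two-layer ReLU networks whose whole hidden layer is trained on a finite, high-dimensional sample. The gap persists however long training continues. For every fixed ratio of budget to margin, there is a regime in which the convex outer adversarial polytope (COAP) has exponentially larger standard and robust risk than adversarial training. For budgets close to the margin, the robust risk of adversarial training can tend to zero while that of COAP is at least $1/2-o(1)$, although COAP certifies every training example. In this regime, COAP can succeed on a small sample and fail on a larger one.

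## 1 Introduction

A classifier $f_\theta$ is robust at an input $x$ if it is correct on a whole set $\mathcal B_r(x)$ of perturbed inputs. Robust learning aims at a small robust risk
$$\mathbf R_r(\theta):=\mathbb P_{(x,y)}\big[\exists z\in\mathcal B_r(x):\ y f_\theta(z)\le 0\big],$$
where $r=0$ gives the standard risk. Adversarial training (AT) [12] pursues this goal by descending the loss at adversarial examples. Certified defences such as the convex outer adversarial polytope (COAP) [18] descend an upper bound on that loss, obtained by relaxing each ReLU.

De Bartolomeis et al. [6] showed experimentally that the relaxation can be costly on test data. Their main result, Theorem 4.2, concerns linearly separable data with margin $\gamma$ and perturbations of size $\epsilon$ along the signal. It states that COAP has higher robust risk than AT after one population gradient step on one weight of a one-neuron network, provided that $2\gamma/3<\epsilon<\gamma$ and the noise weights are large. The theorem does not quantify the gap. It also leaves open whether the gap survives longer training, more neurons, or training of the other weights.

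We show that the gap can survive all three changes, and we quantify it.

- In Section 2, we describe the mechanism. COAP keeps a neuron inactive on the examples for which it starts inactive, and pays for this with signal weight.
- In Section 3.2, we prove that this costs a factor $1+n\epsilon(\gamma+\epsilon)/(2d)$ in signal-to-noise ratio, where $n$ is the sample size and $d$ the dimension. We deduce a separation for every ratio $\epsilon/\gamma\in(0,1)$, and a separation between vanishing risk and chance level for large budgets.
- In Section 3.3, we return to the one-neuron model of [6] and remove the restriction $\epsilon>2\gamma/3$ there as well.

### 1.1 Related work

**Limits of convex relaxations** The closest result is Theorem 4.2 of [6]. A follow-up study [7] widens the experiments and links the gap to the number of unstable neurons. Other work limits what relaxations can verify [15] or express precisely [1, 13]. Our gap has a different source: the architecture contains a perfectly robust network on which COAP is exact, but gradient descent does not select it. Jovanović et al. [10] study how the continuity and sensitivity of a relaxation affect optimisation, and Wang et al. [17] prove convergence of the training loss for interval bound propagation (IBP) [9]. In our setting optimisation succeeds, and the failure appears only at test time.

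**Generalisation of interpolating classifiers** We borrow several tools from the analysis of benign overfitting. Bounding the ratio of loss derivatives across examples is due to Chatterji and Long [3] and was extended to networks in [8]. The signal–noise decomposition is from Cao et al. [2]. Kou et al. [11] showed that active ReLUs stay active, and proved upper and lower test error bounds for standard training. Our bound for AT has the form of their upper bound, with signal strength $\gamma-\epsilon$ and an explicit constant. Linear AT is analysed in [4, 5], and Min et al. [14] show that more data can hurt adversarially trained models. Our contribution is the analysis of the COAP dynamics and the resulting separation.

## 2 Intuition: inactive neurons consume the signal

**Data and threat model** We use the linearly separable distribution of [6] with unit noise variance. The label $y$ is uniform on $\{\pm1\}$, and $x=[\gamma y;\tilde x]$ with independent $\tilde x\sim\mathcal N(0,I_{d-1})$. Perturbations are signal-directed:
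$$\mathcal B_r(x)=\{x+ze_1:|z|\le r\}.$$
Training uses $n$ independent examples and a budget $\epsilon\in(0,\gamma)$. We write
$$\Delta=\gamma-\epsilon,\qquad \Gamma=\gamma+\epsilon,\qquad \chi=\frac{n\epsilon(\gamma+\epsilon)}{2d}.$$

**Network architecture** For an even width $m$, let
$$f_\theta(x)=\frac1m\sum_{j=1}^m s_j\,\mathrm{ReLU}(W_j^\top x+b_j),\qquad W_j=[s_jw_j;\,v_j].$$
Half of the signs $s_j$ are $+1$ and half are $-1$. As in [6], the output layer is fixed. All of $\theta=(W_j,b_j)_{j\le m}$ is trained. We call $w_j$ the signal weight and $v_j$ the noise weights of neuron $j$.

**A heuristic calculation** The following argument only motivates the result, and the proofs do not rely on it. Consider one neuron and the roughly $n/2$ examples whose label matches its sign. Its noise weights are approximately $d^{-1}\sum_i a_i\tilde x_i$. In high dimension, changing $a_i$ essentially changes only the pre-activation of example $i$. Whenever an active example raises $a_i$ by one, it also raises $w$ by $\Delta/d$. Hence AT gives $w\approx(\Delta/d)\sum_i a_i$.

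About $n/4$ of these examples start inactive. As $w$ grows, their upper pre-activation bounds $u_i\approx a_i+\Gamma w$ reach zero. Just beyond this point, the COAP lower bound on the neuron is about $-u_i$, so the gradient pushes $u_i$ back. These examples therefore stay at $a_i\approx-\Gamma w$.

Each unit of this push lowers $w$ by $\Gamma/d$, which exceeds $\Delta/d$ by $2\epsilon/d$. Thus COAP gives
$$w\approx\frac\Delta d\sum_ia_i-\frac{2\epsilon}{d}\cdot\frac n4\cdot\Gamma w,\qquad\text{that is,}\qquad w\approx\frac{1}{1+\chi}\cdot\frac\Delta d\sum_ia_i .$$
The sum $\sum_i a_i$ measures a noise component that all neurons of the same sign share, so a large width does not average it out.

## 3 Theoretical results for signal-directed perturbations

### 3.1 The two training objectives

On $\mathcal B_\epsilon(x)$, the pre-activation of neuron $j$ ranges between
$$\ell_j=W_j^\top x+b_j-\epsilon|w_j|\quad\text{and}\quad u_j=W_j^\top x+b_j+\epsilon|w_j|.$$
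The neuron is *unstable* if $\ell_j<0<u_j$. In that case set $\pi_j=u_j/(u_j-\ell_j)$ and $\mu_j=-\ell_j\pi_j$. Otherwise set $\pi_j=\mathbf 1\{u_j>0\}$ and $\mu_j=0$. Then $\pi_jz\le\mathrm{ReLU}(z)\le\pi_jz+\mu_j$ on $[\ell_j,u_j]$. The two margins are
$$J^{\rm AT}=\min_{z\in\mathcal B_\epsilon(x)}yf_\theta(z),\qquad
J^{\rm COAP}=\min_{z\in\mathcal B_\epsilon(x)}\frac1m\sum_jys_j\pi_j(W_j^\top z+b_j)-\frac1m\sum_{j:s_j\ne y}\mu_j .$$
The second is the dual objective of [6, Theorem 4.1] at the standard feasible point of Wong and Kolter [18]. It can be rewritten as follows.

**Proposition 3.1.** *For every $(x,y)$ and $\theta$,*
$$J^{\rm COAP}=\min_{z=x\pm\epsilon e_1}yf_\theta(z)-\frac1m\sum_{j:s_j=y}\mu_j.\tag{1}$$

**Gradient descent** We initialise $W_j\sim\mathcal N(0,\omega^2I_d)$ independently, with $b_j=0$. Each method runs gradient descent with step size $\eta$ on $\frac1n\sum_iL(J_i)$, where $J_i$ is its margin on example $i$ and $L(z)=\log(1+e^{-z})$.

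The minima in $J^{\rm AT}$ and in (1) are differentiated at an arbitrary minimiser. At kinks we take $\mathrm{ReLU}'(0)=0$, and $\nabla\mu_j=0$ unless the neuron is unstable. We denote the iterates by $\theta^{\rm AT}_t$ and $\theta_t^{\rm COAP}$.

### 3.2 The relaxation hurts generalisation at convergence

Let $\Phi$ be the standard normal distribution function, and put
$$S_r=(\gamma-r)(\gamma-\epsilon)\sqrt{\frac n{2d}}.$$

**Theorem 3.2.** *There are absolute constants $c_0,c_1>0$ and, for every $\zeta\in(0,1)$, a constant $C=C(\zeta)$ with the following property. Let $p\in(0,1/2)$ and $\Lambda=\log(mn/p)$. Assume that*

- *(A1) $m\ge C\Lambda$ and $d\ge Cn^2\Lambda$;*
- *(A2) $n\gamma^2\ge\zeta d$ and $n(\gamma^2-\epsilon^2)\le c_0d$;*
- *(A3) $\gamma-\epsilon\ge C\sqrt\Lambda\,\max\{\sqrt\gamma,\ \gamma^2/\sqrt d\}$;*
- *(A4) $0<\omega\le\sqrt n/(Cd)$ and $0<\eta\le m\epsilon\omega/(C\gamma^2)$.*

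*Then the following holds with probability at least $1-p$ over the sample and the initialisation. Both training losses tend to zero. For all $t\ge Cnm/(\eta d)$, all training margins of both methods are positive, and for all $r\in[0,\epsilon]$,*
$$\mathbf R_r(\theta_t^{\rm AT})\le\Phi\big(-(1-\zeta)S_r\big),\tag{2}$$
$$\mathbf R_r(\theta_t^{\rm COAP})\ge\max\Big\{\Phi\Big(-\frac{S_r}{1+\chi}-\zeta S_r\Big),\ \Phi\Big(-\frac{2S_r}{1+\chi}\Big)\Big\},\tag{3}$$
$$\mathbf R_r(\theta_t^{\rm COAP})\le m\,\Phi\Big(1-\frac{c_1S_r}{1+\chi}\Big).\tag{4}$$

Assumptions (A1) and (A4) are of the kind used for benign overfitting [11]: nearly orthogonal noise, at least logarithmic width, a small initialisation and a small step size. The first half of (A2) makes the signal visible in the training pre-activations. The second half lets a single example retreat faster than the signal weight grows. Assumption (A3) ensures that enough signal remains after the attack. Inequality (4) shows that the factor $1+\chi$ has the right order once $S_r/(1+\chi)$ is large compared with $\sqrt{\log m}$.

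In the two corollaries below, $\omega$ and $\eta$ satisfy (A4) for a large enough constant $C$. The conclusions hold with probability tending to one, simultaneously for all $t\ge Cnm/(\eta d)$.

**Corollary 3.3 (every budget).** *Fix $\varrho\in(0,1)$ and $0<\nu\le c_0/(1-\varrho^2)$. Let $\epsilon=\varrho\gamma$ and $\gamma^2=\nu d/n$. Suppose that $n\to\infty$, $d/(n^2\log n)\to\infty$, $m/\log n\to\infty$ and $\log m=O(\log n)$. Then there is $c=c(\varrho,\nu)>0$ such that*
$$\mathbf R_r(\theta_t^{\rm COAP})> e^{cd/n}\,\mathbf R_r(\theta_t^{\rm AT})\qquad\text{for all }r\in[0,\epsilon].$$

**Corollary 3.4 (chance level from more data).** *Let $k\to\infty$, $d=k^{28}$, $\gamma=k^9$, $\epsilon=k^9-k^5$ and $k\le m\le e^{\sqrt k}$.*

1. *If $n=k^{10}$, the robust risks $\mathbf R_\epsilon$ of both methods tend to zero.*
2. *If $n=k^{13}$, then $\mathbf R_\epsilon(\theta_t^{\rm AT})\le e^{-\Omega(k^5)}$, whereas $\mathbf R_\epsilon(\theta_t^{\rm COAP})\ge\frac12-O(k^{-1/2})$.*

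The exponents in Corollary 3.4 are one convenient choice. The experiments in [6] also show a gap that grows with the sample size, although their parameters lie outside (A1).

**Remark 3.5.** The bound (2) also holds for IBP training, as explained at the end of Appendix B.4. The failure is therefore caused by the relaxation that COAP uses, and is not an unavoidable price of certification.

### 3.3 One neuron and one step

Theorem 3.2 uses a different training protocol from [6, Theorem 4.2], so it does not formally contain that result. In the original protocol, the restriction on the budget can also be removed. We keep the sign conventions of the proof in [6] and allow noise variance $\sigma^2$.

**Proposition 3.6.** *Let $f_\theta(x)=a\,\mathrm{ReLU}(\theta^\top x)+b$ with $a>0>b$, and let $0<\epsilon<\gamma$. Suppose that*
$$0<\theta_1\le\frac{\sqrt2\,\sigma\|\theta_{2:d}\|_2}{\gamma+\epsilon}.$$
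*After one population gradient step of any positive size on $\theta_1$, COAP has strictly higher robust risk than AT.*

## 4 Conclusions

The gap between COAP and AT can persist through the whole of training in a wide network, and it can separate near-perfect robustness from chance level. Our analysis requires a fixed output layer, $d\gtrsim n^2$, and a sample size in the window (A2). The chance-level example has $\epsilon/\gamma\to1$. We leave open the behaviour for larger samples, a trained output layer, and $\ell_2$-ball perturbations.

## References

[1] M. Baader, M. N. Müller, Y. Mao, M. Vechev. Expressivity of ReLU-networks under convex relaxations. *ICLR*, 2024.

[2] Y. Cao, Z. Chen, M. Belkin, Q. Gu. Benign overfitting in two-layer convolutional neural networks. *NeurIPS*, 2022.

[3] N. S. Chatterji, P. M. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*, 2021.

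[4] J. Chen, Y. Cao, Q. Gu. Benign overfitting in adversarially robust linear classification. arXiv:2112.15250.

[5] J. Clarysse, J. Hörrmann, F. Yang. Why adversarial training can hurt robust accuracy. arXiv:2203.02006.

[6] P. De Bartolomeis, J. Clarysse, F. Yang, A. Sanyal. Certified defences can hurt generalisation. A version appeared at the NeurIPS 2022 workshops.

[7] P. De Bartolomeis, J. Clarysse, A. Sanyal, F. Yang. How robust accuracy suffers from certified training with convex relaxations. arXiv:2306.06995.

[8] S. Frei, N. S. Chatterji, P. L. Bartlett. Benign overfitting without linearity: neural network classifiers trained by gradient descent for noisy linear data. *COLT*, 2022.

[9] S. Gowal et al. Scalable verified training for provably robust image classification. *ICCV*, 2019.

[10] N. Jovanović, M. Balunović, M. Baader, M. Vechev. On the paradox of certified training. *TMLR*, 2022.

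[11] Y. Kou, Z. Chen, Y. Chen, Q. Gu. Benign overfitting in two-layer ReLU convolutional neural networks. *ICML*, 2023.

[12] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

[13] Y. Mao, Y. Zhang, M. Vechev. Expressiveness of multi-neuron convex relaxations in neural network certification. arXiv:2410.06816.

[14] Y. Min, L. Chen, A. Karbasi. The curious case of adversarially robust models: more data can help, double descend, or hurt generalization. arXiv:2002.11080.

[15] H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. *NeurIPS*, 2019.

[16] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[17] Y. Wang, Z. Shi, Q. Gu, C.-J. Hsieh. On the convergence of certified robust training with interval bound propagation. *ICLR*, 2022.

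[18] E. Wong, J. Z. Kolter. Provable defenses against adversarial examples via the convex outer adversarial polytope. *ICML*, 2018.

## A The certified objective and its gradients

### A.1 Proof of Proposition 3.1

The function minimised in $J^{\rm COAP}$ is affine in $z$, so its minimum is attained at an endpoint of $\mathcal B_\epsilon(x)$. At either endpoint, the pre-activation $\hat z_j$ equals $\ell_j$ or $u_j$, and hence $\pi_j\hat z_j=\mathrm{ReLU}(\hat z_j)-\mu_j$. After substitution, the terms $\mu_j$ with $s_j\ne y$ cancel, leaving (1). $\square$

### A.2 Gradient descent in normalised coordinates

Put $\delta=\Delta/\Gamma$ and $N=n\Gamma^2/d$, so that $\chi=N(1-\delta)/4$. Define
$$B_j=\Gamma w_j,\qquad \xi_{ji}=v_j^\top\tilde x_i+b_j,\qquad P_j=\{i:y_i=s_j\}.$$
The points of $\mathcal B_\epsilon(x_i)$ are $[y_i\Gamma\tau;\tilde x_i]$ with $\tau\in[\delta,1]$. At such a point, $y_if_\theta$ equals
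$$F_i(\tau)=\frac1m\sum_{j:i\in P_j}\mathrm{ReLU}(\xi_{ji}+\tau B_j)-\frac1m\sum_{j:i\notin P_j}\mathrm{ReLU}(\xi_{ji}-\tau B_j).$$
Let $\tau_i$ be the chosen minimiser of $F_i$, taken over $[\delta,1]$ for AT and over $\{\delta,1\}$ for COAP. Write $h_{ji}=m\,\partial J_i/\partial\xi_{ji}$ and $g_{ji}=m\,\partial J_i/\partial B_j$. For AT,
$$(h_{ji},g_{ji})=\begin{cases}(1,\tau_i)\,\mathbf 1\{\xi_{ji}+\tau_iB_j>0\},&i\in P_j,\\ (-1,\tau_i)\,\mathbf 1\{\xi_{ji}-\tau_iB_j>0\},&i\notin P_j.\end{cases}\tag{5}$$

For COAP, we add the derivative of $-\mu$ when $i\in P_j$ and the neuron is unstable. Since $\partial\mu/\partial u=(1-\pi)^2$ and $\partial\mu/\partial\ell=-\pi^2$, the added term is
$$\begin{cases}\big(2\pi-1,\ \delta\pi^2-(1-\pi)^2\big),&B_j>0,\\ \big(2\pi-1,\ \pi^2-\delta(1-\pi)^2\big),&B_j<0.\end{cases}\tag{6}$$
Its entries lie in $[-1,1]$. In particular, $|h_{ji}|\le2$ always.

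Define
$$\rho_*=\frac{\eta d}{nm},\qquad\rho_i=\frac{\rho_*}{1+e^{J_i}},\qquad\bar\rho=\frac1n\sum_i\rho_i,$$
and the cumulative quantities
$$U_i(t)=\sum_{s<t}\rho_i(s),\qquad V(t)=\sum_{s<t}\bar\rho(s),\qquad a_{ji}(t)=\sum_{s<t}\rho_i(s)h_{ji}(s).$$
Gradient descent then reads
$$B_j(t+1)=B_j(t)+\frac Nn\sum_i\rho_ig_{ji},\qquad [v_j;b_j](t)=[v_j(0);0]+\frac1d\sum_ia_{ji}(t)[\tilde x_i;1].\tag{7}$$
With $H_{ik}=(\tilde x_i^\top\tilde x_k+1)/d-\mathbf 1\{i=k\}$ and $a_j=(a_{ji})_i$, it follows that
$$\xi_{ji}(t)=\xi_{ji}(0)+a_{ji}(t)+(Ha_j(t))_i.\tag{8}$$

## B Proofs of the generalisation results

We first show that all signal weights become positive (Appendix B.2). We then establish invariants that hold for the rest of training (B.3). These control the weights learned by AT (B.4) and COAP (B.5), from which the risk bounds follow (B.6).

### B.1 Constants and the good event

Set $K=e^8$ and $c_0=1/(100K)$. We choose $\alpha>0$ sufficiently small in terms of $\zeta$, and then $C$ sufficiently large in terms of $\alpha$ and $\zeta$. In the proof of Theorem 3.2, $O(\cdot)$ and $\Theta(\cdot)$ hide only absolute constants. Define
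$$\lambda=\omega\sqrt d,\qquad D=\alpha\delta\lambda,\qquad X=4\lambda\sqrt\Lambda,\qquad\beta=3\Gamma\omega\sqrt\Lambda,$$
$$\kappa=n\sqrt{\Lambda/d},\qquad V_1=\frac{80K\beta}{\delta N}.$$
The assumptions imply the following relations, which we use throughout:
$$\begin{gathered}
N\ge\zeta,\qquad\delta N\le c_0,\qquad\kappa\le\alpha,\qquad\delta^2n\ge\Lambda/\alpha^3,\\
\lambda\le\alpha\sqrt{n/d},\qquad\sqrt{n\Lambda/d}\le\alpha\delta^2N,\qquad D\le X\le\alpha\delta^2N,\\
\beta\le\alpha D,\qquad(1+N)\rho_*\le\alpha(1-\delta)\beta,\qquad\rho_*\le V_1\le\lambda,\qquad\kappa V_1\le\alpha D.
\end{gathered}\tag{9}$$
Indeed, (A2) and (A3) give
$$\delta^2n\ge\frac{C^2\zeta\Lambda}4,\qquad\frac{\delta^2N}{\sqrt{n\Lambda/d}}\ge C^2\sqrt{\zeta\Lambda},\qquad\frac\beta D\le\frac{12}{\alpha C},\qquad\frac{\kappa V_1}D=\frac{240K\Gamma\Lambda}{\alpha\Delta^2}\le\frac{480K}{\alpha C^2}.$$
By (A2) and (A4), $(1+N)\rho_*\le(4+1/\zeta)\epsilon\omega/C$, whereas $(1-\delta)\beta=6\epsilon\omega\sqrt\Lambda$. Also $\beta\le V_1\le80K\alpha^2\lambda/\zeta$. The remaining relations are immediate. Note that (9) gives $\sqrt\Lambda=O(\alpha S_r)$ and $\Delta^2\ge1/\alpha$.

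Partition $P_j$ according to the initial pre-activations:
$$A_j=\{i\in P_j:\xi_{ji}(0)>D\},\qquad I_j=\{i\in P_j:\xi_{ji}(0)<-D\},\qquad Z_j=P_j\setminus(A_j\cup I_j).$$
By Lemma C.1, the following hold with probability at least $1-p$. We work on this event from now on.

- **(G1)** The absolute row sums of $H$ are $O(\kappa)$. Both $H$ and the matrix $(\tilde x_i^\top\tilde x_k/d)_{ik}-I$ have operator norm $O(\sqrt{n/d})$.
- **(G2)** For all $i,j$, we have $|B_j(0)|\le\beta$, $|\xi_{ji}(0)|\le X$ and $\|v_j(0)\|_2\le2\lambda$.
- **(G3)** For all $j$, we have $|A_j|,|I_j|\ge(\frac14-\alpha)n$ and $|Z_j|\le2\alpha\delta n$. In particular, each class has $(\frac12+O(\alpha))n$ examples.
- **(G4)** If $y_i=y_k$, allowing $i=k$, then at least $m/10$ neurons have $i,k\in A_j$. For each $i$, at most $m/100$ neurons have $i\in Z_j$.

Call a time *balanced* if $|J_i-J_k|\le8$ for all $i,k$. At such a time $\bar\rho/K\le\rho_i\le K\bar\rho$, so (G3) gives
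$$\sum_{i\in A_j}\rho_i\ge\frac{n\bar\rho}{5K},\qquad\sum_{i\in Z_j}\rho_i\le\frac\delta2\sum_{i\in A_j}\rho_i.\tag{10}$$

Let $E_{ji}(t)=\sum_{s<t}|(Ha_j(s+1)-Ha_j(s))_i|$ be the total variation of the last term in (8). For given times $t'\le t$, write $[Y]=Y(t)-Y(t')$ for any quantity $Y$. If all times before $t$ are balanced, then
$$[E_{ji}]=O(\kappa)[V],\qquad\frac1n\sum_i[E_{ji}]=O(\alpha\delta^2N)[V].\tag{11}$$
The first bound uses the row sums of $H$. The second uses its operator norm, the Cauchy–Schwarz inequality and (9).

### B.2 The early phase

Let $t_1$ be the first time at which $V(t)\ge V_1$.

**Lemma B.1.** *For both methods, $t_1$ is finite, and the following hold for all $t\le t_1$.*

1. *$B_j(t)\ge B_j(0)+\delta NV(t)/(10K)$. Moreover, $B_j(t)\le\lambda$ for AT and $B_j(t)\le D/2$ for COAP.*
2. *$\xi_{ji}(t)\ge3D/4$ for $i\in A_j$. For COAP, $\xi_{ji}(t)\le-3D/4$ and $a_{ji}(t)=0$ for $i\in I_j$.*
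3. *$|a_{ji}(t)|=O(\lambda)$ and $|J_i(t)|\le1/2$.*

*Proof.* We use induction on $t$. The case $t=0$ follows from (G2) and (9). Suppose the claims hold at all times $s<t\le t_1$. Those times are balanced, and $V(t)\le V_1+\rho_*\le2V_1$. Hence $|a_{ji}(t)|=O(\lambda)$, and (11) gives $E_{ji}(t)=O(\alpha D)\le D/4$.

At each earlier time, neuron $j$ is active on all of $\mathcal B_\epsilon(x_i)$ for $i\in A_j$, so $(h_{ji},g_{ji})=(1,\tau_i)$. Under COAP, it is inactive on all of $\mathcal B_\epsilon(x_i)$ for $i\in I_j$, so $h_{ji}=g_{ji}=0$. Claim 2 now follows from (8).

Outside $Z_j$ we have $0\le g_{ji}\le\tau_i$, and on $Z_j$ we have $-1\le g_{ji}\le\tau_i+1$. By (10), for $s<t$,
$$\frac N{2n}\sum_{i\in A_j}\rho_i\tau_i\le B_j(s+1)-B_j(s)\le\frac{2N}n\sum_i\rho_i\tau_i.\tag{12}$$
Since $\tau_i\ge\delta$, this proves the lower bound in claim 1. For AT, it also gives $B_j(t)\le\beta+4NV_1=O(\beta/\delta)\le\lambda$.

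For COAP we must limit how often the endpoint $\tau=1$ is chosen. For each label $y$, put
$$Q_y(t)=\frac Nn\sum_{s<t}\ \sum_{k:y_k=y}\rho_k(s)\,\mathbf 1\{\tau_k(s)=1\}.$$
Fix $s<t$ and an example $i$ with label $y$. Summing (12) and using (G4) gives
$$\sum_{j:i\in A_j}\big(B_j(s)-B_j(0)\big)\ge\frac m{20}Q_y(s).$$
The slopes $\pi_{ji}$ lie in $[0,1]$ and equal $1$ when $i\in A_j$. Also $B_j(s)\ge B_j(0)\ge-\beta$. Therefore, at time $s$,
$$F_i(1)-F_i(\delta)=\frac{1-\delta}m\sum_j\pi_{ji}B_j(s)\ge(1-\delta)\Big(\frac{Q_y(s)}{20}-\beta\Big).$$
Thus $Q_y$ cannot increase once it exceeds $20\beta$, and $Q_y(t)\le20\beta+N\rho_*\le21\beta$. By (12),
$$B_j(t)\le\beta+2\delta NV(t)+2Q_{+1}(t)+2Q_{-1}(t)=O(\beta)\le D/2.$$

Finally, $|\xi_{ji}(t)|$ and $|B_j(t)|$ are $O(X)=O(\alpha)$, and each penalty $\mu$ is at most $|B_j(t)|$. This gives $|J_i(t)|\le1/2$ and closes the induction. It also shows that $\bar\rho\ge\rho_*/3$ before $t_1$, so $t_1$ is finite. $\square$

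By the choice of $V_1$,
$$B_j(t_1)\ge3\beta+\frac{\delta NV(t_1)}{20K}.\tag{13}$$

### B.3 Invariants for the rest of training

**Lemma B.2.** *For both methods and all $t_1\le t'\le t$, the following hold.*

*(a) $\xi_{ji}(t)>0$ for $i\in A_j$. For COAP, $u_{ji}(t):=\xi_{ji}(t)+B_j(t)\le\rho_*$ for $i\in I_j$.*

*(b) $-\beta\le[B_j]\le\delta N[V]$, and*
$$B_j(t)\ge\beta+\frac{\delta NV(t)}{20K(1+2N)}.$$
*For AT, the factor $1+2N$ can be omitted.*

*(c) $[U_i]/15-\beta\le[J_i]\le2[U_i]+\beta$.*

*(d) Time $t$ is balanced.*

*Proof.* The case $t=t_1$ follows from Lemma B.1 and (13). Suppose the claims hold at all times in $[t_1,t)$.

**Gradients at earlier times.** By (a), (b) and (G4), each $F_i$ is strictly increasing, so $\tau_i=\delta$. For $i\in P_j$, the terms (5) and (6) therefore cannot both be nonzero. Consequently, $|h_{ji}|\le1$ and $-1\le g_{ji}\le\delta$, and
$$g_{ji}\le\delta h_{ji}\quad(i\in P_j),\qquad g_{ji}=-\delta h_{ji}\ge0\quad(i\notin P_j).\tag{14}$$
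On $A_j$ we have $(h_{ji},g_{ji})=(1,\delta)$.

Consider COAP and $i\in I_j$. If $u_{ji}\le0$, then $h_{ji}=g_{ji}=0$. Otherwise $0<u_{ji}\le\rho_*$, while the pre-activation interval has length $(1-\delta)B_j\ge\rho_*/\alpha$. The neuron is then unstable with $\pi\le\alpha$, so $h_{ji}\le-1/2$ and $g_{ji}=h_{ji}-(1-\delta)\pi^2$. In both cases,
$$2h_{ji}\le g_{ji}\le h_{ji}\le0\qquad(i\in I_j).\tag{15}$$

**Proof of (a).** In one step, $B_j$ rises by at most $\delta N\bar\rho$, and the last term of (8) changes by $O(\kappa)\bar\rho$. By the choice of $c_0$,
$$(\delta N+O(\kappa))\bar\rho\le\rho_i/50.\tag{16}$$
Thus $\xi_{ji}$ increases on $A_j$. Under COAP, for $i\in I_j$, the change in $u_{ji}$ is at most $\rho_i(h_{ji}+1/50)$. This is negative if $u_{ji}>0$, and at most $\rho_*$ if $u_{ji}\le0$. Hence $u_{ji}(t)\le\rho_*$.

**Proof of (b).** The upper bound follows from $g_{ji}\le\delta$. For AT, all $g_{ji}$ are nonnegative, so (10) and (13) give the lower bounds.

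For COAP, let $M=\max_{t'\le s\le t}B_j(s)$. We claim that for $i\in I_j$,
$$0\le-[a_{ji}]\le2\rho_*+[E_{ji}]+M-B_j(t').\tag{17}$$
This is clear if $h_{ji}=0$ throughout $[t',t)$. Otherwise, let $s$ be the last time in that interval with $h_{ji}\ne0$. Then $u_{ji}(s)>0\ge u_{ji}(t')-\rho_*$, so (8) yields
$$a_{ji}(t')-a_{ji}(s)\le\rho_*+[E_{ji}]+M-B_j(t').$$
The step at time $s$ contributes at most another $\rho_*$, which proves (17).

Now sum (7) over $[t',t)$. We use (10) for $A_j\cup Z_j$, (14) outside $P_j$, and (15), (17) and (11) for $I_j$. This gives
$$[B_j]\ge\frac{\delta N[V]}{10K}-4N\rho_*-O(\alpha\delta^2N^2)[V]-2N\big(M-B_j(t')\big).$$
Since $\delta N\le1$ and $4N\rho_*\le\beta$,
$$[B_j]\ge\frac{\delta N[V]}{20K}-\beta-2N\big(M-B_j(t')\big).\tag{18}$$

Let $M_1$ be the maximum of $B_j$ on $[t_1,t]$. Applying (18) with $t'$ equal to a maximiser gives $B_j(t)\ge M_1-\beta$. Hence $[B_j]\ge-\beta$ for every $t'$. Applying (18) with $t'=t_1$, and using $B_j(t)\le M_1$, gives
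$$(1+2N)\big(M_1-B_j(t_1)\big)\ge\frac{\delta N\,(V(t)-V(t_1))}{20K}-\beta.$$
Together with (13), these two inequalities prove the lower bound on $B_j(t)$.

**Proof of (c).** Parts (a) and (b) show that $\tau_i=\delta$ at time $t$ as well. At both $t'$ and $t$ we can therefore write $J_i=\frac1m\sum_j\psi_{ji}(\xi_{ji},B_j)$, where $\psi_{ji}$ is the contribution of neuron $j$ at $\tau=\delta$, including any penalty. By (5) and (6), $\psi_{ji}$ is 1-Lipschitz in each argument on $\{B_j>0\}$.

Starting from the values at $t'$, first shift $\xi_{ji}$ by $[a_{ji}]$. This changes $\psi_{ji}$ by at most $[U_i]$ in absolute value, and increases it by exactly $[U_i]$ if $i\in A_j$. The change is nonnegative in every other case with $i\notin Z_j$:

- If $i\notin P_j$, then $[a_{ji}]\le0$ and $\psi_{ji}$ is nonincreasing in $\xi_{ji}$.
- If $i\in I_j$ under AT, then $[a_{ji}]\ge0$ and $\psi_{ji}$ is nondecreasing in $\xi_{ji}$.
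- If $i\in I_j$ under COAP, then $[a_{ji}]\le0$ and $\psi_{ji}$ is nonincreasing in $\xi_{ji}$ on $\{u_{ji}\le\rho_*\}$.

By (G4), these shifts raise $J_i$ by an amount between $0.09[U_i]$ and $[U_i]$. The remaining change in the two arguments is at most $[E_{ji}]+|[B_j]|\le[U_i]/50+\beta$, by (b) and (16). This proves (c).

**Proof of (d).** By (c) and Lemma B.1, all margins are at least $-1$ up to time $t$. Suppose that $J_i(t)-J_k(t)>8$. Let $t'$ be the last time in $[t_1,t]$ with $J_i-J_k\le7$. For $t'<s<t$,
$$\frac{\rho_k(s)}{\rho_i(s)}\ge\frac{e^{J_i(s)-J_k(s)}}{1+e^{-J_k(s)}}\ge\frac{e^7}{1+e}>30.$$
Hence (c) gives
$$[J_i-J_k]\le2[U_i]-[U_k]/15+2\beta\le2\rho_*+2\beta<1,$$
which is a contradiction. $\square$

**Convergence** Lemmas B.1 and B.2 give, for all $t$,
$$\frac{V(t)}{15K}-1\le J_i(t)\le2KV(t)+1.$$
Thus $V(t+1)-V(t)\ge\rho_*/(1+e^{2KV(t)+1})$. It follows that $V(t)\to\infty$, so the training loss tends to zero. It also follows that $V(t)\ge1/\alpha$ for all $t\ge C/\rho_*$. At those times all margins are positive.

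For the rest of the proof, fix $t\ge C/\rho_*$ and write $V=V(t)$. Put $X_{ji}=X+E_{ji}(t)$. By (8), (9) and (11),
$$|\xi_{ji}(s)-a_{ji}(s)|\le X_{ji}\quad(s\le t),\qquad\frac1n\sum_iX_{ji}=O(\alpha\delta^2NV).\tag{19}$$
For $i\notin P_j$, the coefficient $a_{ji}$ is nonincreasing, and it decreases only when $\xi_{ji}>\tau_iB_j\ge-\beta$. Hence $|a_{ji}|\le X_{ji}+\beta+\rho_*\le2X_{ji}$ for these $i$. Using also (7), (G1) and $|a_{ji}|\le2KV$, we obtain for both methods
$$\frac1n\sum_{i\notin P_j}|a_{ji}|=O(\alpha V),\qquad\|v_j\|_2=O\big(V\sqrt{n/d}\big),\qquad|b_j|=O(nV/d).\tag{20}$$

### B.4 Adversarial training

**Proposition B.3.** *For AT, every neuron satisfies*
$$w_j\ge(1-O(\alpha))\,\Delta\sqrt{\frac n{2d}}\,\|v_j\|_2>0,\qquad|b_j|=O(\alpha)\Delta w_j.$$

*Proof.* We show that $a_{ji}$ is nearly constant over $i\in P_j$. For such $i$ we have $h_{ji}\in\{0,1\}$. If $h_{ji}(s)=0$ at a time $s\in[t_1,t)$, then Lemma B.2(b) and (19) give
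$$0\ge\xi_{ji}(s)+\delta B_j(s)\ge-X_{ji}+\frac{\delta^2NV(s)}{20K}.$$
Considering the last such time, if there is one, we obtain
$$0\le U_i-a_{ji}\le K\Big(V(t_1)+\frac{20KX_{ji}}{\delta^2N}+\rho_*\Big).$$
By (19),
$$\frac1n\sum_{i\in P_j}(U_i-a_{ji})=O(\alpha V).\tag{21}$$

For $i\in P_j$, the value $\mathrm{ReLU}(\xi_{ji}+\delta B_j)$ differs from $U_i+\delta B_j$ by at most $X_{ji}+U_i-a_{ji}$. For $i\notin P_j$, we have $\mathrm{ReLU}(\xi_{ji}-\delta B_j)\le X_{ji}$. Hence, for each label $y$,
$$\frac1n\sum_{i:y_i=y}\Big|J_i-\frac{U_i}2-\frac\delta m\sum_{j:s_j=y}B_j\Big|=O(\alpha V).$$
The margins differ from one another by at most $8\le8\alpha V$. So, if $\bar U\in[V/K,KV]$ is the mean of $U_i$ over this class, then $\frac1n\sum_{i:y_i=y}|U_i-\bar U|=O(\alpha V)$.

Let $s_j=y$. Combining the last bound with (20) and (21) gives
$$\frac1n\sum_i\big|a_{ji}-\bar U\,\mathbf 1\{i\in P_j\}\big|=O(\alpha\bar U).$$
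Since $|a_{ji}|=O(\bar U)$, it follows that
$$\|a_j\|_1=(1+O(\alpha))\frac{n\bar U}2,\qquad\|a_j\|_2^2=(1+O(\alpha))\frac{n\bar U^2}2.$$
By (7), (G1) and $\lambda\le\alpha\sqrt{n/d}$, we get $\|v_j\|_2=(1+O(\alpha))\bar U\sqrt{n/(2d)}$.

By (5), $g_{ji}\ge\delta|h_{ji}|$ at all times, so $B_j\ge-\beta+\delta N\|a_j\|_1/n$. Using $\beta\le\alpha\delta N$ and $\delta N/\Gamma=n\Delta/d$, we conclude that
$$w_j\ge(1-O(\alpha))\frac{n\Delta\bar U}{2d}.$$
This proves the first claim. By (20), $|b_j|/(\Delta w_j)=O(\Delta^{-2})=O(\alpha)$, which proves the second. $\square$

IBP evaluates each neuron at its own worst endpoint. Its gradients are therefore given by (5) with neuron-dependent $\tau_{ji}\in\{\delta,1\}$, where $\tau_{ji}=\delta$ whenever $B_j>0$. The arguments for AT use only that $\delta\le\tau\le1$ at all times and that $\tau=\delta$ from $t_1$ on. They thus apply to IBP unchanged, which justifies Remark 3.5.

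### B.5 Convex outer adversarial polytope

Let $\bar a_j=\frac1n\sum_{i\in P_j}a_{ji}$, and for each label $y$ let $q_y=\sum_{i:y_i=y}\tilde x_i$.

**Proposition B.4.** *For COAP, every neuron satisfies $\bar a_j=\Theta(V)$ and*
$$w_j\le(1+O(\alpha))\frac{n\Delta\,\bar a_j}{d(1+\chi)},\qquad v_j^\top q_{s_j}=(1+O(\alpha))\,n\bar a_j,\qquad|v_j^\top q_{-s_j}|=O(\alpha)\,n\bar a_j.$$

*Proof.* Clearly $\bar a_j=O(V)$. For the lower bound, note that $a_{ji}=U_i\ge V/K$ on $A_j$. On $I_j$, (17) with $t'=t_1$ and Lemma B.2(b) give $|a_{ji}|\le X_{ji}+\delta NV$. The set $Z_j$ contributes $O(\alpha V)$ to $\bar a_j$. Therefore
$$\bar a_j\ge\frac V{5K}-c_0V-O(\alpha V)\ge\frac V{10K}.$$

Next, sum (7) over $[t_1,t)$. On $I_j$ we use $g_{ji}\le\delta h_{ji}+(1-\delta)h_{ji}$ from (15), and elsewhere we use (14). Since $a_{ji}(t_1)=0$ on $I_j$,
$$B_j-B_j(t_1)\le\frac Nn\Big(\delta\sum_{i\in P_j}\big(a_{ji}-a_{ji}(t_1)\big)+(1-\delta)\sum_{i\in I_j}a_{ji}+\delta\sum_{i\notin P_j}|a_{ji}|\Big).$$
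By Lemma B.2(a) and (19), each $i\in I_j$ satisfies
$$a_{ji}\le-B_j+\rho_*+X_{ji}\le-B_j+2X_{ji}.$$
Moreover, $|a_{ji}(t_1)|=O(\alpha V)$ and $B_j(t_1)\le D\le\alpha\delta NV$. Substituting these bounds and using (19) and (20), we obtain
$$\Big(1+N(1-\delta)\frac{|I_j|}n\Big)B_j\le\delta N\big(\bar a_j+O(\alpha V)\big).$$
By (G3), the factor on the left is at least $(1-4\alpha)(1+\chi)$. Dividing by $\Gamma$ gives the bound on $w_j$.

Finally, $v_j^\top q_y=\sum_{i:y_i=y}(\xi_{ji}-b_j)$. The last two claims follow from (19), (20) and $n/d\le\alpha$. $\square$

### B.6 Proof of Theorem 3.2

The statements about training were proved in Appendix B.3. It remains to bound the risks.

**A general upper bound.** Suppose that every neuron has $w_j>0$, $v_j\ne0$ and $(\gamma-r)w_j-|b_j|\ge M\|v_j\|_2$. For a test example, the inequality
$$(\gamma-r)w_j+s_jy\,(v_j^\top\tilde x+b_j)>0$$
then fails with probability at most $\Phi(-M)$. If it holds for all $j$, then throughout $\mathcal B_r(x)$ the neurons with $s_j=y$ are active and the others are inactive. In that case $yf_\theta>0$ on $\mathcal B_r(x)$. Hence
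$$\mathbf R_r(\theta)\le m\Phi(-M).\tag{22}$$

**Proof of (2).** By Proposition B.3, we may take $M=(1-O(\alpha))S_r$ in (22). Lemma C.2 gives $m\Phi(-M)\le\Phi(-M+\sqrt{2\log m})$. Since $\sqrt{\log m}=O(\alpha S_r)$, inequality (2) follows for small $\alpha$.

From now on we consider COAP. By (G1) and (G3),
$$\|q_y\|_2^2=(1+O(\alpha))\,nd/2,\qquad\|q_{+1}-q_{-1}\|_2^2=(1+O(\alpha))\,nd.$$
Let $\hat q_y$ and $\hat q$ be the unit vectors along $q_y$ and $q_{+1}-q_{-1}$, respectively. Proposition B.4 gives
$$v_j^\top\hat q_{s_j}=(1+O(\alpha))\,\bar a_j\sqrt{2n/d},\qquad s_jv_j^\top\hat q=(1+O(\alpha))\,\bar a_j\sqrt{n/d}.\tag{23}$$
Together with (20), this shows that $\|v_j\|_2$ and $v_j^\top\hat q_{s_j}$ are both $\Theta(V\sqrt{n/d})$, and that $|b_j|\le\|v_j\|_2$.

**Proof of (4).** Since $N=4\chi+\delta N$, we have $1+2N\le8(1+\chi)$. Lemma B.2(b) therefore gives $(\gamma-r)w_j/\|v_j\|_2\ge c_1S_r/(1+\chi)$ for an absolute constant $c_1>0$. Apply (22) with $M=c_1S_r/(1+\chi)-1$.

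**First bound in (3).** Fix a test label $y$ and write $\tilde x=G\hat q_y+\tilde x^\perp$, where $G\sim\mathcal N(0,1)$ is independent of the orthogonal component $\tilde x^\perp$. With probability at least $1/2$, we have $|v_j^\top\tilde x^\perp|\le2\sqrt\Lambda\|v_j\|_2$ for all $j$.

On this event, consider the perturbed input $[y(\gamma-r);\tilde x]$. By Proposition B.4 and (23), every neuron with $s_j=y$ has pre-activation
$$(\gamma-r)w_j+v_j^\top\tilde x+b_j\le(G+M)\,v_j^\top\hat q_y,$$
for a common value
$$M=(1+O(\alpha))\frac{S_r}{1+\chi}+O(\sqrt\Lambda).$$
If also $G\le-M$, all these neurons are inactive and $yf_\theta\le0$. By Lemma C.2,
$$\mathbf R_r\ge\tfrac12\Phi(-M)\ge\Phi(-M-2).$$
Finally, $M+2\le S_r/(1+\chi)+O(\alpha)S_r$, which proves the bound.

**Second bound in (3).** Let $M=2S_r/(1+\chi)$. By Proposition B.4 and (23),
$$M\,s_jv_j^\top\hat q\ge(\sqrt2-O(\alpha))(\gamma-r)w_j\ge(\gamma-r)w_j\qquad\text{for every }j.$$
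Put $f^0(\tilde x)=f_\theta([0;\tilde x])$. Applying the monotonicity of ReLU to each neuron gives, for every $\tilde x$,
$$f_\theta([\gamma-r;\tilde x])\le f^0(\tilde x+M\hat q),\qquad f_\theta([-(\gamma-r);\tilde x])\ge f^0(\tilde x-M\hat q).$$
Let $\varphi_\pm$ be the densities of $\mathcal N(\pm M\hat q,I_{d-1})$. The standard two-point testing bound yields
$$\mathbf R_r\ge\frac12\int_{\{f^0\le0\}}\varphi_++\frac12\int_{\{f^0\ge0\}}\varphi_-\ge\frac12\int\min(\varphi_+,\varphi_-)=\Phi(-M).\qquad\square$$

### B.7 Proofs of the corollaries

*Proof of Corollary 3.3.* Here $\chi=\nu\varrho(1+\varrho)/2$ is a positive constant. Take $p=1/n$ and $\zeta=\min\{\nu,\ \chi/(4(1+\chi))\}$. Then $\Lambda=O(\log n)$, so (A1) and (A2) hold for large $n$. So does (A3), because $\Delta=(1-\varrho)\gamma$, $\gamma/\Lambda\to\infty$ and $\gamma^2/\sqrt d=\gamma\sqrt{\nu/n}$.

The arguments of $\Phi$ in (2) and in the first bound of (3) differ by at least $\chi S_r/(2(1+\chi))$. Moreover, $S_r\ge(1-\varrho)^2\nu\sqrt{d/(2n)}$. Lemma C.2 gives the claim. $\square$

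*Proof of Corollary 3.4.* Take $p=1/k$ and $\zeta=1/2$, so that $\Lambda=O(\sqrt k)$. For both sample sizes,
$$n^2\le k^{26},\qquad n\gamma^2\ge d,\qquad n(\gamma^2-\epsilon^2)\le2k^{27},\qquad\max\{\sqrt\gamma,\gamma^2/\sqrt d\}=k^{9/2}.$$
Hence (A1)–(A3) hold for large $k$. We have $S_\epsilon=k^{-4}\sqrt{n/2}$ and $\chi=(1+o(1))\,n/k^{10}$.

If $n=k^{10}$, then $S_\epsilon=\Theta(k)$ and $\chi=\Theta(1)$, so the bounds (2) and (4) tend to zero. If $n=k^{13}$, then $S_\epsilon=\Theta(k^{5/2})$ and $S_\epsilon/(1+\chi)=\Theta(k^{-1/2})$. The claim follows from (2) and the second bound in (3). $\square$

### B.8 Proof of Proposition 3.6

Put $s=\sigma\|\theta_{2:d}\|_2$, and let $\phi$ be the standard normal density. A single neuron is monotone along $\mathcal B_\epsilon(x)$. The calculation in Appendix A.1 therefore gives
$$J^{\rm COAP}=J^{\rm AT}-a\mu\,\mathbf 1\{y=1\},$$
as in [6, Appendix B.2].

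Suppose that $y=1$ and the neuron is unstable. Then $\theta^\top x=\epsilon\theta_1z$ for some $|z|<1$, and we have $J^{\rm AT}=b$ and $\mu=\epsilon\theta_1(1-z^2)/2$. Given $y=1$, the variable $\theta^\top x$ has law $\mathcal N(\gamma\theta_1,s^2)$. Thus the COAP population loss exceeds the AT population loss by
$$\frac12\int_{-1}^1\Big(L\big(b-\tfrac12a\epsilon\theta_1(1-z^2)\big)-L(b)\Big)\,\frac{\epsilon\theta_1}s\,\phi\Big(\frac{(\gamma-\epsilon z)\theta_1}s\Big)\,dz.$$

As a function of $\theta_1>0$, the first factor is positive and convex, and it vanishes at zero. Its logarithmic derivative is therefore at least $1/\theta_1$. The logarithmic derivative of the whole integrand is at least
$$\frac2{\theta_1}-\frac{(\gamma-\epsilon z)^2\theta_1}{s^2},$$
which is positive for $|z|<1$ by assumption. So the COAP loss has the larger derivative, and after one step COAP has the smaller value of $\theta_1$.

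For any real $\theta_1$, the robust risk equals
$$\frac12\Phi\Big(\frac{-M-b/a}s\Big)+\frac12\Phi\Big(\frac{-M+b/a}s\Big),\qquad M=\gamma\theta_1-\epsilon|\theta_1|$$
(compare [6, Lemma B.1]). Since $\epsilon<\gamma$, this is strictly decreasing in $\theta_1$. $\square$

## C Auxiliary lemmas

### C.1 Concentration of the data and the initialisation

**Lemma C.1.** *Properties (G1)–(G4) hold with probability at least $1-p$.*

*Proof.* Each step below has failure probability at most $p/4$ when $\alpha$ is small and $C$ is large.

*(G1).* Bernstein's inequality and a union bound give
$$\big|\tilde x_i^\top\tilde x_k/d-\mathbf 1\{i=k\}\big|=O\big(\sqrt{\Lambda/d}\big)\qquad\text{for all }i,k.$$
The singular values of a standard Gaussian $(d-1)\times n$ matrix lie within $\sqrt n+z$ of $\sqrt{d-1}$ with probability at least $1-2e^{-z^2/2}$ [16, Corollary 5.35]. Take $z=\sqrt n$. The bias adds $\mathbf 1\mathbf 1^\top/d$ to the normalised Gram matrix, and this term has row sums and operator norm equal to $n/d$. This proves (G1).

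*(G2).* Given data satisfying (G1), each $\xi_{ji}(0)$ is a centred Gaussian with variance at most $2\lambda^2$. Each $B_j(0)$ is a centred Gaussian with variance $\Gamma^2\omega^2$. Gaussian and chi-square tail bounds give (G2), together with $\|v_j(0)\|_2\ge\lambda/2$ for all $j$.

*(G3).* Condition on a vector $v_j(0)$ of norm at least $\lambda/2$. The examples are independent. By the bound on the Gaussian density, each belongs to $Z_j$ with probability at most $\alpha\delta$. By symmetry, each belongs to $A_j$ with probability at least $1/4-\alpha/2$, and likewise to $I_j$. By the Chernoff and Hoeffding bounds, (G3) fails for this $j$ with probability at most $e^{-\alpha\delta n/3}+2e^{-\alpha^2n/2}$. Now use $\delta^2n\ge\Lambda/\alpha^3$ and a union bound over $j$.

*(G4).* Condition on data satisfying (G1). The neurons are independent. For $i\ne k$, the variables $\xi_{ji}(0)/\lambda$ and $\xi_{jk}(0)/\lambda$ are jointly Gaussian, with variances $1+O(\alpha)$ and covariance $O(\alpha)$. Also $D/\lambda\le\alpha$. If $y_i=y_k$, each of the $m/2$ neurons of matching sign therefore has $i,k\in A_j$ with probability at least $0.24$. The same bound holds for $i=k$. Each neuron has $i\in Z_j$ with probability $O(\alpha)$. Hoeffding's inequality, $m\ge C\Lambda$ and a union bound over $i,k$ give (G4). $\square$

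### C.2 Shifting a Gaussian tail

**Lemma C.2.** *For $x,z\ge0$, we have $\Phi(-x-z)\le e^{-z^2/2}\,\Phi(-x)$.*

*Proof.* For $u\ge0$ we have $\phi(u+z)\le e^{-z^2/2}\phi(u)$. Integrate over $u\ge x$. $\square$
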